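# The Regret of Mixture Strategies Against Arbitrary Classes of Time-Varying Sources From a Bounded Exponential Family

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study probability assignment to an individual sequence of length $T$ against an arbitrary class of time-varying product distributions. The marginals come from an exponential family with a bounded sufficient statistic, and their parameters lie in a compact convex set on which the Fisher information is nonsingular. Up to constants depending only on the family and this set, a single functional determines both the minimax regret $R$ and the regret of the best mixture over the class. A prior that may leave the class by $\delta\le1$ in each coordinate achieves regret $O(\min\{(R+1)/\sqrt\delta,\ T^{1/3}(R+1)^{2/3}\})$, and this bound is sharp in the worst case over classes. Hence a mixture always attains the minimax order, but its prior may have to lie outside the class. For parameters that move by at most $1/T$ per round, the minimax regret has order $T^{1/3}$, while the best prior on the class has regret of order $T^{1/2}$.**

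## I. Introduction

In *sequential probability assignment*, a forecaster who has seen $x_1,\dots,x_{t-1}\in\mathcal X$ announces a density for $x_t$ and is charged its negative logarithm at the outcome. Over $T$ rounds, a prediction strategy amounts to a joint density $q$ on $\mathcal X^T$. The data are arbitrary, and the forecaster is judged against a *comparison class* of strategies.

We work in the setting of Raginsky, Marcia, Silva and Willett [1]. The comparators are product densities $f_\theta(x)=\prod_t p_{\theta_t}(x_t)$ with marginals from a $d$-dimensional exponential family. The sufficient statistic is bounded, and each $\theta_t$ lies in a compact convex set $\Lambda$ on which the Fisher information is nonsingular. The sequence $\theta$ ranges over an arbitrary closed set $A\subseteq\Lambda^T$. By Shtarkov's theorem [2], the *minimax regret* is

$$R(A)\triangleq\inf_q\sup_x\sup_{\theta\in A}\log\frac{f_\theta(x)}{q(x)}=\log\int\sup_{\theta\in A}f_\theta. \tag{1.1}$$

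A prior $W$ on parameter sequences defines the *mixture strategy* $f_W=\int f_v\,dW(v)$. The least regret available with priors on a set $S$ is

$$M(A,S)\triangleq\inf_{W:\,W(S)=1}\ \sup_x\sup_{\theta\in A}\log\frac{f_\theta(x)}{f_W(x)}\ \ge R(A). \tag{1.2}$$

In [1], mixtures over the comparison class were set aside in favor of mirror descent, on the grounds that they require posterior computations and that their predictions leave the family. We ask whether such mixtures have minimax regret in the first place, once the sources vary in time. Our answers hold up to multiplicative and additive constants that do not depend on $T$ or $A$.

- For every class, both $R(A)$ and $M(A,A)$ are given by the cost of describing $\theta$ by a random sequence $U$. This cost is the sum of the description rate, the variance of $U$, and the $\ell_1$ norm of its bias. For $R(A)$ the sequence $U$ is unrestricted, while for $M(A,A)$ it must lie in $A$.
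- For every class and $\delta\in[0,1]$, some prior within coordinatewise distance $\delta$ of $A$ has regret at most of order $\min\{(R+1)/\sqrt\delta,\ T^{1/3}(R+1)^{2/3}\}$, where $R=R(A)$. Convex classes attain this bound throughout its range. In particular, the minimax regret can be bounded while every prior on the class pays order $T^{1/3}$.
- Natural tracking problems exhibit the gap. Let $1\le V\le T$. If each step is at most $V/T$, the minimax regret has order $(TV^2)^{1/3}$, while $M(A,A)$ has order $(TV)^{1/2}$. If only the total variation is bounded by $V$, as in [1], priors on the class lose at least a factor of order $\log^{2/3}(eT/V)$, and exactly this factor when $d=1$.

Entropy bounds on the minimax regret go back to Opper and Haussler [3] and Cesa-Bianchi and Lugosi [4]; see also [5], [6]. These bounds need not be tight for a given class. The closest earlier result is due to Mourtada [7], who characterized the minimax regret of every subset of the Gaussian location model through covering numbers and local Gaussian widths. Our Lemma 3.2 adapts his localization to bounded statistics.

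Suboptimal behavior of Bayesian averaging was pointed out in [4], and the chaining forecaster of [8] was designed to improve on exponential weights over a net. Ryabko [9] constructed a class of processes on which every prior is suboptimal. For fixed parametric models, Takeuchi and Barron [10] enlarged the model to obtain asymptotically minimax mixtures. To our knowledge, neither a characterization of $M(A,A)$ nor the sharp tradeoff in $\delta$ was known. The rate $(TV^2)^{1/3}$ is familiar from work on curved losses [11]–[13] and serves here as a benchmark.

Several ingredients are borrowed. Comparing a mixture with a randomized comparator is standard [13], [14], and unbiased random comparators are used for dynamic regret in [15]. Chaining was combined with PAC-Bayesian bounds in [16]. Sampling and rescaling one term of a telescoping series is the debiasing device of Rhee and Glynn [17].

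## II. Exponential families and randomized descriptions

Let $\nu$ be a probability measure on $\mathcal X$, and let $\phi:\mathcal X\to\mathbb R^d$ be measurable with $|\phi_i|\le G/2$. Put $L=\sqrt d\,G$. For $\eta\in\mathbb R^d$, define

$$\Phi(\eta)=\log\int e^{\langle\eta,\phi\rangle}d\nu,\qquad p_\eta=e^{\langle\eta,\phi\rangle-\Phi(\eta)}.$$

The Fisher information $J=\nabla^2\Phi$ is the covariance of $\phi$, so $J\preceq(L^2/4)I_d$ everywhere. We fix a compact convex set $\Lambda$ with nonempty interior on which $J\succeq2HI_d$ for some $H>0$. After tilting $\nu$, we may assume that $\Lambda$ contains the ball of radius $h_0\le1$ about the origin.

A *class* is a nonempty closed subset of $\Lambda^T\subset\mathbb R^{dT}$. The Euclidean norm is $\|\cdot\|$, and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are taken over all $dT$ entries. We write

$$A^\delta=\{v\in\mathbb R^{dT}:\ \|v-\theta\|_\infty\le\delta\text{ for some }\theta\in A\}.$$

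Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$ depend only on the family and $\Lambda$.

For sequences, let $\Phi(\theta)=\sum_t\Phi(\theta_t)$ and $\phi(x)=(\phi(x_t))_t$. Then

$$\log\frac{f_v(x)}{f_\theta(x)}=\langle v-\theta,\ \phi(x)-\nabla\Phi(\theta)\rangle-B(v,\theta), \tag{2.3}$$

where $B$ is the Bregman divergence of $\Phi$. For all $v,\theta\in\mathbb R^{dT}$,

$$B(v,\theta)\le\tfrac{L^2}{8}\|v-\theta\|^2,\qquad|\log f_v-\log f_\theta|\le G\|v-\theta\|_1. \tag{2.4}$$

For $v,\theta\in\Lambda^T$ we also have $B(v,\theta)\ge H\|v-\theta\|^2$.

We will need data whose mean is displaced from $\nabla\Phi(\theta)$. Put $c_0=2H/(dG)$. For $\theta\in\Lambda^T$ and $\|z\|_\infty\le c_0$, let

$$q_{\theta,z}(x)=\prod_t p_{\theta_t}(x_t)\Big(1+\big\langle J(\theta_t)^{-1}z_t,\ \phi(x_t)-\nabla\Phi(\theta_t)\big\rangle\Big). \tag{2.5}$$

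The choice of $c_0$ makes every factor nonnegative. Thus $q_{\theta,z}$ is a product probability density, and under it $\mathbb E\,\phi(X)=\nabla\Phi(\theta)+z$.

For a law $\rho$ on $\mathbb R^{dT}$ with finite second moment, let $\operatorname{Var}_\rho U=\mathbb E_\rho\|U-\mathbb E_\rho U\|^2$. Our complexity measure is

$$\Gamma(A,S)\triangleq\inf_{W:\,W(S)=1}\ \sup_{\theta\in A}\ \inf_\rho\Big[D(\rho\|W)+\operatorname{Var}_\rho U+\|\mathbb E_\rho U-\theta\|_1\Big], \tag{2.6}$$

where $D$ is the relative entropy. We call the three terms *rate*, *variance* and *bias*, and write $\Gamma(A)=\Gamma(A,\mathbb R^{dT})$. With the squared Euclidean norm in the last term, (2.6) would be a resolvability of the kind that bounds expected redundancy [18]. Individual sequences call for the $\ell_1$ norm.

Jensen's inequality gives $\log f_W\ge\mathbb E_\rho\log f_U-D(\rho\|W)$. Expand $\log f_U$ about $\mathbb E_\rho U$ by (2.3). The linear term has mean zero, so (2.4) yields

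$$\log\frac{f_\theta(x)}{f_W(x)}\le D(\rho\|W)+\tfrac{L^2}8\operatorname{Var}_\rho U+G\|\mathbb E_\rho U-\theta\|_1.$$

Therefore

$$R(A)\le M(A,S)\lesssim\Gamma(A,S). \tag{2.7}$$

To reverse these inequalities, we use the theorem of Bednorz and Latała [19, Thm. 1.1] together with Talagrand's majorizing measure theorem [20]. Combined, they state the following.

**Fact 2.1.** There is a universal constant $K_0$ with this property. Let $E\subset\mathbb R^N$ be nonempty and bounded, and let $w(E)=\mathbb E\sup_{u\in E}\langle u,\varepsilon\rangle$ with $\varepsilon$ uniform on $\{\pm1\}^N$. Then there are sets $F_n\subset\mathbb R^N$ with $|F_n|\le2^{2^n}$, $n\ge0$, such that each $u\in E$ can be written as $u=a+y$ with

$$\|a\|_1\le K_0w(E),\qquad\sum_{n\ge0}2^{n/2}\operatorname{dist}(y,F_n)\le K_0w(E).$$

## III. Sequential probability assignment using mixtures

### A. Proposed prior

For $b\ge1$, a *$b$-chain* for $A$ consists of finite sets $N_n\subset\mathbb R^{dT}$ with $\log|N_n|\le b2^n$ and maps $\pi_n:A\to N_n$, $n\ge0$, such that every $\theta\in A$ satisfies

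$$\sum_{n\ge1}2^{n/2}\|u_n\|\le\sqrt b,\qquad\|\theta-\pi_\infty(\theta)\|_1\le b. \tag{3.8}$$

Here $u_n=\pi_n(\theta)-\pi_{n-1}(\theta)$ and $\pi_\infty=\lim_n\pi_n$.

Fix an integer $m\ge0$ and put $\lambda=2^{-m}$. For each value taken by $\pi_m$, select one member of $A$ with that value and call it a *representative*. Let

$$e(\theta)=\pi_\infty(\theta)-\pi_m(\theta),\qquad w_n=\lambda\sqrt{b2^n},$$

and let $[\,\cdot\,]_\delta$ clip every entry to $[-\delta,\delta]$. Our prior is the law of the output of the following procedure.

**Algorithm 1**

1. Draw a representative $\theta'$ uniformly, and draw a level $n\ge m$ with probability $2^{m-n-1}$.
2. If $n=m$, set $Z=0$. Otherwise draw $(y,y')$ uniformly from $N_n\times N_{n-1}$ and set $Z=w_n(y-y')/\|y-y'\|$, with $0/0=0$.
3. Output $\theta'+[Z-e(\theta')]_\delta$.

Each component of the mixture thus carries a single fine detail, magnified. A comparator can be matched on average by using that detail only rarely, and then its description is rarely paid for.

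**Lemma 3.1.** If $A$ has a $b$-chain, then $\Gamma(A,A^\delta)\lesssim b/\sqrt\delta$ for $0<\delta\le1$, and $\Gamma(A,A)\lesssim b+(Tb^2)^{1/3}$.

*Proof:* Fix $\theta\in A$, and let $\theta'$ be the representative with $\pi_m(\theta')=\pi_m(\theta)$. By (3.8),

$$\|e(\theta)\|,\ \|e(\theta')\|\le\sqrt{\lambda b},\qquad\|\theta-\theta'-e(\theta)+e(\theta')\|_1\le2b. \tag{3.9}$$

For each $n>m$, let $Z=w_nu_n/\|u_n\|$ with probability $\|u_n\|/w_n$. By (3.8), these probabilities sum to at most $1/2$. With the remaining probability let $Z=0$, and assign this outcome to level $m$. Then

$$\mathbb EZ=e(\theta),\qquad\mathbb E\|Z\|^2=\sum_{n>m}w_n\|u_n\|\le\lambda b.$$

Put $Y=Z-e(\theta')$, so that $\mathbb E\|Y\|^2\le4\lambda b$. Let $\rho$ be the law of $U=\theta'+[Y]_\delta$.

The variance of $U$ is at most $4\lambda b$. Since $|y-[y]_\delta|\le y^2/(4\delta)$ for real $y$, (3.9) shows that the bias is at most $2b+\lambda b/\delta$.

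The prior $W$ of Algorithm 1 is supported on $A^\delta$. It gives each level-$n$ outcome of $U$ mass at least $\exp(-3b2^n)$. Indeed, for $n>m$ the negative logarithm of this mass is at most

$$b2^m+(n-m+1)\log2+b2^n+b2^{n-1},$$

and for $n=m$ it is at most $b2^m+\log2$. Hence

$$D(\rho\|W)\le\mathbb E\log\frac1{W(\{U\})}\le\frac{3b}\lambda+\sum_{n>m}3b2^n\frac{\|u_n\|}{w_n}\le\frac{6b}\lambda.$$

Choosing $m$ so that $\sqrt\delta/2<\lambda\le\sqrt\delta$ proves the first claim.

For the second claim, take the uniform prior on the representatives and let $\rho$ be the point mass at $\theta'$. By (3.9),

$$\Gamma(A,A)\le b/\lambda+2b+2\sqrt{dT\lambda b}.$$

Now take the least $m\ge0$ with $2^m\ge(T/b)^{1/3}$. ■

### B. Regret of the proposed prior

We next show that the minimax regret of a class always supplies a chain of comparable size.

**Lemma 3.2.** Let $A$ be a class, $R=R(A)$ and $r^2=4(R+2)/H$.

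(i) A subset of $A$ with mutual distances at least $r$ has fewer than $2e^R$ elements.

(ii) $A$ has a $b$-chain with $b\lesssim R+1$.

*Proof:* Strong convexity of $\Phi$ on $\Lambda^T$ gives

$$\int\sqrt{f_\theta f_v}=\exp\Big[\Phi\Big(\frac{\theta+v}2\Big)-\frac{\Phi(\theta)+\Phi(v)}2\Big]\le e^{-H\|\theta-v\|^2/4}.$$

Suppose that (i) fails, and take $k=\lceil2e^R\rceil\le3e^R$ separated points, with densities $f^1,\dots,f^k$. Integrating the inequality $\max_if^i\ge\sum_if^i-\sum_{i<j}\sqrt{f^if^j}$ yields

$$e^R\ge k-\tfrac12k^2e^{-R-2}>k/2\ge e^R,$$

a contradiction.

For (ii), part (i) gives a set $N\subseteq A$ with $|N|<2e^R$ such that the balls of radius $r$ about its points cover $A$. For $c\in N$, put

$$E_c=\{\theta-c:\ \theta\in A,\ \|\theta-c\|\le r\}.$$

Draw $\varepsilon$ uniformly from $\{\pm1\}^{dT}$, and then draw $X$ from $q_{c,c_0\varepsilon}$. The marginal density of $X$ is $f_c$, and $\mathbb E[\phi(X)-\nabla\Phi(c)\mid\varepsilon]=c_0\varepsilon$. Using Jensen's inequality twice, together with (2.3) and (2.4), we get

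$$R\ge\mathbb E\sup_{u\in E_c}\log\frac{f_{c+u}(X)}{f_c(X)}\ge c_0\,w(E_c)-\frac{L^2r^2}8.$$

Therefore $\beta\triangleq R+1+K_0\max_cw(E_c)$ satisfies $\beta\lesssim R+1$.

Let $F_n^c$ be the sets that Fact 2.1 provides for $E_c$. Choose $n_0$ with $\beta\le2^{n_0}<2\beta$, and set

$$N_n=\bigcup_{c\in N}\big(c+F^c_{n_0+n}\big).$$

Then $\log|N_n|\le3\beta2^n$. Write each $\theta\in A$ as $c+a+y$ according to Fact 2.1. Let $\pi_n(\theta)$ be $c$ plus a point of $F^c_{n_0+n}$ nearest to $y$. Then $\theta-\pi_\infty(\theta)=a$ has $\ell_1$ norm at most $\beta$, and

$$\sum_{n\ge1}2^{n/2}\|u_n\|\le(1+\sqrt2)\sum_{n\ge0}2^{n/2}\operatorname{dist}(y,F^c_{n_0+n})\le3\beta2^{-n_0/2}\le3\sqrt\beta.$$

This is a $9\beta$-chain. ■

**Theorem 3.3.** Under the assumptions of Section II, every class $A$ satisfies

$$R(A)+1\asymp\Gamma(A)+1.$$

Moreover, with $R=R(A)$, for every $\delta\in[0,1]$,

$$R\le M(A,A^\delta)\lesssim\min\Big\{\frac{R+1}{\sqrt\delta},\ T^{1/3}(R+1)^{2/3}\Big\}. \tag{3.10}$$

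*Proof:* By (2.7) and the two lemmas, $R\lesssim\Gamma(A)\le\Gamma(A,A^1)\lesssim R+1$. The same results give the first bound in the minimum. For the second, use $A\subseteq A^\delta$ and the second claim of Lemma 3.1. The term $b$ there can be absorbed, because $R\lesssim T$ by (2.4) and compactness of $\Lambda$. ■

**Remark 3.1.** In the Bernoulli family, every joint law is a limit of mixtures of nearly deterministic product laws, so an unrestricted prior can imitate any strategy. The restriction to $A^\delta$ in (3.10) rules out this construction.

### C. A converse for constrained priors

The functional $\Gamma$ also gives lower bounds when the support of the prior is prescribed.

**Theorem 3.4.** Under the assumptions of Section II, any two classes $A$ and $S$ satisfy

$$M(A,S)\lesssim\Gamma(A,S)\lesssim M(A,S)+R(S)+1.$$

*Proof:* Only the second inequality needs proof. Let $W$ be a prior on $S$ whose regret against $A$ is at most $\beta$. Fix $\theta\in A$ and $z$ with $\|z\|_\infty\le c_0$.

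Draw $X$ from $q_{\theta,z}$, and put $\xi=\phi(X)-\mathbb E\phi(X)$. Then draw $U$ from the posterior $W_X$, and let $\rho$ be the marginal law of $U$. For every $x$,

$$-\beta\le\log\frac{f_W(x)}{f_\theta(x)}=\int\log\frac{f_v(x)}{f_\theta(x)}\,dW_x(v)-D(W_x\|W).$$

Average over $X$. By (2.3), the lower bound on $B$, and convexity of relative entropy,

$$D(\rho\|W)+H\,\mathbb E\|U-\theta\|^2-\langle z,\mathbb EU-\theta\rangle\le\beta+\mathbb E\langle U-\theta,\xi\rangle. \tag{3.11}$$

We bound the last term by describing $U$ in turn. By Theorem 3.3, there are a prior $W'$ and laws $\rho_u$, $u\in S$, whose rate, variance and bias for the target $u$ total at most $\gamma\lesssim R(S)+1$. Since $S$ is compact and the bias is Lipschitz in $u$, we may take $\rho_u$ constant on the cells of a finite Borel partition of $S$, at the cost of adding $1$ to $\gamma$.

Given $(X,U)$, draw $U'$ from $\rho_U$, and put $a=U-\mathbb E[U'\mid U]$. Then

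$$I(\xi;U')\le I(U;U')\le\gamma,\qquad\mathbb E\|a\|_1\le\gamma,\qquad\mathbb E\|U'+a-\theta\|^2\le\gamma+\mathbb E\|U-\theta\|^2.$$

Let $\psi(v)=\log\mathbb Ee^{\langle v,\xi\rangle}$. Hoeffding's lemma and $\|\xi\|_\infty\le G$ give

$$\psi(v-v')\le\tfrac{L^2}8\|v\|^2+G\|v'\|_1.$$

For $s>0$, the Donsker–Varadhan inequality gives

$$s\,\mathbb E\langle U'-\theta,\xi\rangle\le I(\xi;U')+\mathbb E\,\psi\big(s(U'-\theta)\big).$$

Also, $\mathbb E\langle U-\theta,\xi\rangle=\mathbb E\langle U'-\theta,\xi\rangle+\mathbb E\langle a,\xi\rangle$. Combining these facts,

$$\mathbb E\langle U-\theta,\xi\rangle\le\frac\gamma s+2G\gamma+\frac{sL^2}8\big(\gamma+\mathbb E\|U-\theta\|^2\big).$$

Take $s=4H/L^2$ and substitute in (3.11). We have shown that for each $z$ with $\|z\|_\infty\le c_0$, some law $\rho$ on $S$ satisfies

$$F(\rho)-\langle z,\mathbb E_\rho U-\theta\rangle\le\beta+C\gamma,\qquad F(\rho)\triangleq D(\rho\|W)+\tfrac H2\mathbb E_\rho\|U-\theta\|^2.$$

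The pairs $(\mathbb E_\rho U-\theta,\,y)$ with $y\ge F(\rho)$ form a convex subset of $\mathbb R^{dT+1}$, and $z$ ranges over a compact cube. The minimax theorem therefore yields

$$\inf_\rho\big[F(\rho)+c_0\|\mathbb E_\rho U-\theta\|_1\big]\le\beta+C\gamma.$$

Since $\operatorname{Var}_\rho U\le\mathbb E_\rho\|U-\theta\|^2$ and $\theta\in A$ was arbitrary, the theorem follows. ■

Taking $S=A$ and recalling (1.2), we obtain the regret of the best mixture over the comparison class.

**Corollary 3.5.** Every class $A$ satisfies $M(A,A)+1\asymp\Gamma(A,A)+1$.

## IV. Applications

Our lower bounds rest on one consequence of (2.6). Let $\sigma$ be a random index with finitely many values, let $\theta^\sigma\in A$, and let $\gamma>\Gamma(A,S)$. Then there is a random $U\in S$, jointly distributed with $\sigma$, such that

$$I(\sigma;U)+\mathbb E\operatorname{Var}(U\mid\sigma)+\mathbb E\big\|\mathbb E[U\mid\sigma]-\theta^\sigma\big\|_1\le\gamma. \tag{4.12}$$

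This holds because the mutual information is at most the average rate.

**Lemma 4.1.** Let $1<p\le\infty$ and $\alpha,Y>0$. Let $z^1,\dots,z^k\in\mathbb R^{dT}$ have disjoint supports and entries in $[-1,1]$. Suppose that

- every $v\in S$ satisfies $\big(k^{-1}\sum_j|\langle z^j,v\rangle|^p\big)^{1/p}\le Y$;
- for every $\sigma\in\{\pm1\}^k$, some $\theta^\sigma\in A$ satisfies $\sum_j\sigma_j\langle z^j,\theta^\sigma\rangle\ge\alpha kY$.

Then $\Gamma(A,S)\ge c\,k\min\{1,Y\}$, where $c>0$ depends only on $\alpha$ and $p$.

*Proof:* Apply (4.12) with $\sigma$ uniform, and put $m_j=\mathbb E[\sigma_j\mid U]$. Independence of the signs and Pinsker's inequality give $\sum_j\mathbb Em_j^2\le2\gamma$. Let $q$ be the larger of $2$ and the exponent conjugate to $p$. Since $|m_j|\le1$, Hölder's inequality gives

$$\mathbb E\sum_j\sigma_j\langle z^j,U\rangle=\mathbb E\sum_jm_j\langle z^j,U\rangle\le kY(2\gamma/k)^{1/q}.$$

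Testing the bias against $\sum_j\sigma_jz^j$ now shows that $\gamma\ge kY\big(\alpha-(2\gamma/k)^{1/q}\big)$. Hence either $\gamma\ge k(\alpha/2)^q/2$ or $\gamma\ge\alpha kY/2$. ■

### A. Slowly varying sources

For $1\le p\le\infty$, define

$$A_p(V)=\Big\{\theta\in\Lambda^T:\ \Big(\frac1T\sum_{t<T}\|\theta_{t+1}-\theta_t\|^p\Big)^{1/p}\le\frac VT\Big\},$$

with the maximum over $t$ when $p=\infty$. These classes shrink as $p$ grows. The largest, $A_1(V)$, consists of the sequences with variation at most $V$.

**Theorem 4.2.** Let $1\le V\le T$ and $\ell=\log(eT/V)$. Under the assumptions of Section II:

(a) For every $p\in[1,\infty]$, $\ R(A_p(V))+1\asymp(TV^2)^{1/3}$.

(b) For $p>1$ and $\kappa\ge1$, with constants that may also depend on $p$ and $\kappa$,

$$M(A_p(V),A_p(\kappa V))+1\asymp(TV)^{1/2}.$$

(c) $M(A_1(V),A_1(V))+1\gtrsim(TV^2\ell^2)^{1/3}$. The reverse inequality holds when $d=1$.

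*Proof:* We may assume $T\ge64$, since otherwise all the quantities involved are bounded.

*Upper bounds in (a) and (b).* The monotone functions with values in $[0,1]$ have metric entropy $O(1/\epsilon)$ at radius $\epsilon$ in $L^2$ of any probability measure [21, Thm. 2.7.5]. Each coordinate of a member of $A_1(V)$ is a difference of two monotone sequences with values in $[0,CV]$. Thus, for any $V\ge1$, the class $A_1(V)$ has a Euclidean $\epsilon$-net of log-cardinality at most $CV\sqrt T/\epsilon$.

Take nets $N_n$ of radius $CV\sqrt T/(b2^n)$, with nearest-point maps $\pi_n$. The sum in (3.8) is then $O(V\sqrt T/b)$, so we obtain a $b$-chain with $b\asymp(TV^2)^{1/3}$. Lemma 3.1 and (2.7) give the upper bound in (a).

For (b), take the uniform prior on a $2\sqrt V$-net of $A_p(V)$ chosen inside $A_p(V)$. Both rate and bias are $O(\sqrt{TV})$.

*Lower bounds in (a) and (b).* Let $m\ge1$ be an integer with $m\le(T/V)^{2/3}$. Form $k=\lfloor T/(4m)\rfloor$ consecutive blocks of length $4m$, so that $T/(4mk)\le2$. Put

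$$g_i=\frac{h_0V}{2T}\min\{i-1,\ 4m-i\},\qquad1\le i\le4m.$$

Let $\theta^\sigma$ equal $\sigma_jg\,e_1$ on block $j$ and vanish after the last block, where $e_1$ is the first basis vector of $\mathbb R^d$. Then $\theta^\sigma\in A_\infty(V)$.

For (a), choose $m=\lfloor(T/V)^{2/3}\rfloor$, so that $\|g\|^2\gtrsim1$. The Varshamov–Gilbert bound gives at least $e^{k/8}$ sign vectors at mutual Hamming distance at least $k/4$. The corresponding sequences have squared distances at least $k\|g\|^2$. By Lemma 3.2(i), either $k\|g\|^2<4(R+2)/H$ or $e^{k/8}<2e^R$, where $R=R(A_p(V))$. In both cases $R+1\gtrsim k\asymp(TV^2)^{1/3}$.

For (b), choose $m=\lfloor(T/V)^{1/2}\rfloor$. Let $z^j$ equal $e_1$ on the middle half of block $j$, equal $-e_1$ on its outer quarters, and vanish elsewhere. Then

$$\sigma_j\langle z^j,\theta^\sigma\rangle=h_0m^2V/T.$$

Pairing times that are $m$ apart shows that $|\langle z^j,v\rangle|$ is at most $m$ times the variation of $v$ in block $j$. By Hölder's inequality, Lemma 4.1 applies to $S=A_p(\kappa V)$ with

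$$Y=8\kappa m^2V/T\ge1,\qquad\alpha=h_0/(8\kappa).$$

Hence $\Gamma(A_p(V),S)\gtrsim k\asymp\sqrt{TV}$. By the bounds already proved,

$$R(S)\lesssim(TV^2)^{1/3}\lesssim R(A_p(V))+1\le M(A_p(V),S)+1.$$

Theorem 3.4 completes the proof of (b).

*Lower bound in (c).* If $T/V$ is bounded, the claim follows from (a). Assume therefore that $T/V$ exceeds a large constant, and set

$$k=\lceil(TV^2/\ell)^{1/3}\rceil,\qquad h=V/k\le h_0,\qquad n=\lfloor T/(3k)\rfloor.$$

Form $k$ blocks of length $3n$. Draw independent times $\tau_j$ uniformly from the middle thirds of the blocks. Let $\theta$ start at $0$ and move only from $\tau_j$ to $\tau_j+1$, by $(-1)^{j+1}he_1$. Its variation is exactly $V$.

Fix $\gamma>\Gamma(A_1(V),A_1(V))$ and take $U\in A_1(V)$ from (4.12), with index $\tau=(\tau_j)_j$. Put $a_t=\|U_{t+1}-U_t\|$, and define

$$s_t=\sum_j(-1)^{j+1}(n-|t-\tau_j|)_+,\qquad y(v)=\sum_{t<T}s_t\langle e_1,v_{t+1}-v_t\rangle.$$

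Summation by parts shows that the coefficients of the linear form $y$ lie in $[-1,1]$. Since $y(\theta)=nV$ and $\sum_ta_t\le V$,

$$y(\theta)-y(U)\ge\sum_t(n-|s_t|)a_t.$$

Moreover, the squared Euclidean norm of the bias is at most $\operatorname{diam}\Lambda$ times its $\ell_1$ norm. So (4.12) gives

$$\mathbb E\Big[\sum_t(n-|s_t|)a_t+\|U-\theta\|^2\Big]\lesssim\gamma. \tag{4.13}$$

Let $\mathcal E_j$ be the event that the $a_t$ with $|t-\tau_j|\le nh/4$ sum to at least $h/4$. If $\mathcal E_j$ fails, then block $j$ contributes at least $nh^2/16$ to the bracket in (4.13). There are two cases.

- If the other increments inside the block sum to at least $h/4$, the claim holds because each has weight $n-|s_t|\ge nh/4$.
- Otherwise $U$ varies by less than $h/2$ in the block. It then stays at distance at least $h/4$ from $\theta$ throughout the first third or throughout the last third.

Let $P$ be the average probability of the events $\mathcal E_j$. If $P<1/2$, we conclude that $\gamma\gtrsim knh^2$.

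Suppose that $P\ge1/2$. Let $Q$ be the same average when $\tau$ and $U$ are made independent, with unchanged marginals. Each $t$ is within $nh/4$ of at most $nh/2+1$ of the $n$ possible values of $\tau_j$, and only for the block containing $t$. Markov's inequality and $\sum_ta_t\le kh$ give $Q\le2h+4/n$. By independence of the $\tau_j$, data processing and convexity,

$$\gamma\ge\sum_jI(\tau_j;U)\ge k\Big(P\log\frac1Q-\log2\Big)\gtrsim k\ell.$$

Both $knh^2$ and $k\ell$ have order $(TV^2\ell^2)^{1/3}$. Corollary 3.5 now gives the claim.

*Upper bound in (c) for $d=1$.* Put $h=h_0(V\ell/T)^{1/3}$, which is smaller than the length of the interval $\Lambda$. Given $\theta\in A_1(V)$, split time greedily into at most $k=\lceil1+V/h\rceil$ intervals, on each of which $\theta$ has variation at most $h$.

On one such interval, consider the $\Lambda$-valued sequences that agree with $\theta$ at both ends and have no more variation than $\theta$ there. They form a polytope. Call a maximal constant stretch of a sequence a *run*.

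At a vertex of this polytope, at most one run other than the first and last can take a value in the interior of $\Lambda$. Indeed, the variation depends linearly on small shifts of two such runs. Some nonzero shift and its negative would then both preserve it, which is impossible at a vertex. All remaining inner runs lie at the same endpoint of $\Lambda$, so no two of them are adjacent. A vertex therefore has at most five runs.

On each interval, write $\theta$ as the mean of a random vertex. Concatenating gives $U\in A_1(V)$ with at most $5k$ runs, $\mathbb EU=\theta$ and $\|U-\theta\|_\infty\le2h$.

Group the members of $A_1(V)$ having at most $5k$ runs by their jump times and by their values rounded to multiples of $h^2$. The logarithm of the number of groups is

$$O\big(k\log(2+T/k)+k\log(2/h)\big)=O(k\ell).$$

Choose one member of each group, put the uniform prior on these members, and replace $U$ by the member of its group. The rate is $O(k\ell)$, while the variance and bias are $O(Th^2)$. Both bounds have order $(TV^2\ell^2)^{1/3}$, and (2.7) finishes the proof. ■

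### B. Sharpness of the general bound

**Theorem 4.3.** Under the assumptions of Section II, for every $r\in[1,T]$ and $\delta\in[0,1]$ there is a convex class $A$ with $R(A)\lesssim r$ and

$$M(A,A^\delta)+1\gtrsim\min\{r/\sqrt\delta,\ T^{1/3}r^{2/3}\}.$$

*Proof:* Take positive integers $k,n$ with $kn\le T$, and put $h=h_0/n$. Let $A$ consist of the sequences that equal $a_je_1$ on the $j$th block of length $n$, with $|a_j|\le h$, and vanish after time $kn$.

To bound $R(A)$, put $\epsilon=h\sqrt n\le1$. Let the prior choose the block values independently, equal to each of $\pm n^{-1/2}e_1$ with probability $\epsilon/2$ and to $0$ otherwise. Describe $a_j$ by changing the two nonzero probabilities to $(1\pm a_j/h)\epsilon/2$. This description is unbiased, and each block contributes at most $\epsilon$ to the rate and at most $\epsilon$ to the variance. Hence $R(A)\lesssim k/\sqrt n$.

For the lower bound we may shorten the horizon to $kn$, because an inequality $f_W\ge e^{-\beta}f_\theta$ survives integration over the later observations. Apply Lemma 4.1 with $z^j=e_1$ on block $j$, $p=\infty$, $Y=h_0$ and $\alpha=1$. Together with Corollary 3.5, it gives $M(A,A)+1\ge c_1k$ for a constant $c_1>0$.

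Euclidean projection onto $A$ moves a point of $A^\delta$ by at most $dkn\delta$ in $\ell_1$. Projecting the prior and using (2.4), we get

$$M(A,A^\delta)+1\ge c_1k-Gdkn\delta.$$

Let $\delta_0=c_1/(2Gd)$. If $\delta\le\delta_0$, choose

$$n=\big\lfloor\min\{\delta_0/\delta,\ (T/r)^{2/3}\}\big\rfloor,\qquad k=\lfloor r\sqrt n\rfloor.$$

Then $kn\le T$, $R(A)\lesssim r$ and $M(A,A^\delta)+1\ge c_1k/2$, as required.

If $\delta>\delta_0$, take instead $A=\Lambda^{\lfloor r\rfloor}\times\{0\}^{T-\lfloor r\rfloor}$. The integral in (1.1) factorizes, so $M(A,A^\delta)\ge R(A)\asymp r$. ■

**Remark 4.1.** For $r=1$ and $\delta=0$, every member of this class has variation $O(T^{-1/3})$. The minimax regret is bounded, yet every prior on the class has regret at least of order $T^{1/3}$.

## V. Summary

For time-varying sources from an exponential family with a bounded statistic and a compact, nondegenerate parameter set, regret is governed by the cost of a nearly unbiased randomized description. This determines the order of the minimax regret of every class, and the order of the regret of the best prior on it. A Bayesian forecaster can always attain the minimax order by magnifying fine details of the comparators. Confining its prior to the comparison class can cost a power of $T$, even for slowly drifting sources.

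The priors constructed here depend on the horizon, and we make no claim about their computational cost. We have not determined the leading constants, or the exact order in Theorem 4.2(c) for $d\ge2$.
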